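# How much does penalization lose in function-on-function regression? Sharp bounds without alignment assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The absence of kernel overlap makes a penalized coefficient surface unique, but does not make it accurate. We determine its accuracy without assumptions on the eigenvalues or eigenfunctions of the covariate. We consider fully observed covariates whose norm has moments of all orders, Gaussian white noise errors, and surfaces of known Sobolev orders $(p,q)$. If any estimator attains integrated squared error $N^{-\alpha}$, the suitably tuned tensor product penalized estimator attains $N^{-\alpha^*}$, up to a logarithm if $p=q=1$, where
$$\alpha^*=\alpha\,\frac{d-1}{d-\alpha},\qquad d=\frac{2p}{\alpha}-\frac pq .$$
This exponent is sharp for every possible $\alpha$. First order penalties thus keep more than $5/6$ of the optimal exponent, and second order penalties more than $35/38$. The worst case is a Gaussian covariate centered curve-wise with a rough weight function, for which principal component regression is inconsistent. An explicit reweighted estimator removes the loss. We also show that a quantity computed from the observed covariates and the noise level is asymptotically the exact minimax risk.

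## 1 Introduction

A coefficient surface can be interpreted only if it is close to the true surface. Good predictions do not ensure this, because the responses say little about directions in which the covariate hardly varies. Scheipl and Greven (2016) showed that the penalized estimate is unique exactly when the kernel of the empirical covariance does not overlap the null-space of the penalty. In their simulations, estimates without such overlap were mostly good, even for rank-deficient designs. This raises three questions. Does penalization recover the surface whenever recovery is possible? Can the attainable accuracy be read off the observed covariates? What should be changed when penalization falls short?

For *prediction*, penalized estimators are known to be rate optimal without alignment between covariance and penalty (Crambes et al., 2009; Cai and Yuan, 2012; Sun et al., 2018; Yan and Yao, 2026). Rates for the *coefficient* rest on assumptions that tie it, or the penalty, to the covariance. Examples are decay of its principal component coefficients (Hall and Horowitz, 2007; Imaizumi and Kato, 2018), link or joint spectral conditions (Cardot and Johannes, 2010; Yuan and Cai, 2010; Dette and Tang, 2021), and source conditions (Gupta et al., 2024).

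For general linear models with an ellipsoidal constraint, the minimax risk is known up to constant factors (Pathak et al., 2024; Liu et al., 2025). Lei et al. (2021) give a finite-dimensional example in which ridge regression misses it by the fourth root of the dimension. These results do not determine how far the standard functional regression estimator can be from the optimum.

Our main result determines this distance, in terms of rate exponents, in the model of Section 2. Section 3.1 gives the guarantee and its sharpness. Section 3.2 identifies the minimax risk for a given sample, and Section 3.3 derives a diagnostic and a countermeasure. Section 4 describes the least favourable covariate. Proofs are in the Appendix.

## 2 Model and Data Structure

For $i=1,\dots,N$ we observe $X_i\in L^2[0,1]$ and
$$dY_i(t)=\Big(\int_0^1X_i(s)\beta(s,t)\,ds\Big)dt+\sigma\,dW_i(t),\qquad t\in[0,1].$$
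The $W_i$ are independent Brownian motions, independent of the covariates, and $\sigma>0$ is known. This is the continuous version of independent Gaussian errors on a fine grid.

Fix integers $p,q\ge1$. Let $A$ be the operator of the form $a(f)=\int(f^{(p)})^2$ on the Sobolev space $H^p$. It has orthonormal eigenfunctions $e_j$ and non-decreasing eigenvalues $a_j$. Let $\psi_k$ and $b_k$ be their analogues for order $q$. We take $e_1=\psi_1=1$ and recall that $a_1=b_1=0$, $1+a_j\asymp j^{2p}$ and $1+b_k\asymp k^{2q}$. Expressions involving $A$ are understood as quadratic forms.

Write $\beta=\sum_k\beta_k\otimes\psi_k$, $Df=(\langle X_i,f\rangle)_{i\le N}$ and $\Gamma_N=D^*D/N$. The data are equivalent to
$$y_k=D\beta_k+\sigma\varepsilon_k,\qquad k\ge1,$$
with independent $\varepsilon_k\sim\mathcal N(0,I_N)$. The surface belongs to
$$\Theta=\Big\{\beta:\ \|\partial_s^p\beta\|^2+\|\partial_t^q\beta\|^2=\sum_k\big(a(\beta_k)+b_k\|\beta_k\|^2\big)\le1\Big\}.$$

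With an unrestricted basis, the usual tensor product penalized estimator $\hat\beta$ has components
$$\hat\beta_k=\arg\min_f\ N^{-1}|y_k-Df|^2+\lambda_s\,a(f)+\lambda_t\,b_k\|f\|^2. \tag{1}$$
We write $\hat\beta^\lambda$ if $\lambda_s=\lambda_t=\lambda$. *Kernel overlap* means that $Df=0$ and $a(f)=0$ for some $f\ne0$. For any estimator let
$$\operatorname{risk}(\tilde\beta)=\sup_{\beta\in\Theta}E\big[\|\tilde\beta-\beta\|^2\mid X_1,\dots,X_N\big].$$

In asymptotic statements the $X_i$ are independent copies of a process $X$, and $\Gamma=E\,X\otimes X$. A sequence $\rho_N$ is *attainable* if some estimators, which may use the law of $X$, satisfy
$$\lim_{C\to\infty}\limsup_{N\to\infty}\ \sup_{\beta\in\Theta}P_\beta\big(\|\tilde\beta-\beta\|^2>C\rho_N\big)=0.$$
By Markov's inequality, $\operatorname{risk}(\tilde\beta)=O_P(\rho_N)$ suffices for this. Throughout, $\theta=2p-p/q$. We put $\chi_N=\log(eN)$ if $p=q=1$ and $\chi_N=1$ otherwise.

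## 3 Accuracy

### 3.1 Accuracy in the theoretical model

For $\alpha>0$ define $d$ and $\alpha^*$ by
$$d=\frac{2p}\alpha-\frac pq,\qquad \alpha^*=\alpha\,\frac{d-1}{d-\alpha}.$$

**Theorem 3.1.** *Let $\|X\|$ have moments of all orders, and let $N^{-\alpha}$ be attainable for some $\alpha>0$. Then $d>2p+2$. For $\lambda=N^{-\alpha^*d/(2p)}$, with probability tending to one,*
$$\operatorname{risk}(\hat\beta^\lambda)\le C\chi_NN^{-\alpha^*}.$$
*If instead $(\log N)^{-\alpha}$ is attainable, then $\hat\beta^\lambda$ with $\lambda=N^{-1/2}$ attains that rate.*

*Proof.* See Appendix A.2.

The kernel of $\Gamma$ need not be trivial. Nor is it necessary to know $\alpha$, since $\operatorname{risk}(\hat\beta^\lambda)$ depends only on the covariates and $\sigma$ and can be minimized over $\lambda$.

The lower bound covers more estimators than (1). For any non-decreasing sequence $w_j\in[0,\infty]$, replace $\lambda_s a(f)$ in (1) by
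$$\sum_jw_j\langle f,e_j\rangle^2, \tag{2}$$
where $w_j=\infty$ forces $\langle f,e_j\rangle=0$. In the $s$-direction this includes ridge penalties, powers of $A$, truncation of the basis $(e_j)$, and the full-rank penalties of Marra and Wood (2011).

**Theorem 3.2.** *For every $\alpha$ with $d>2p+2$ there is a Gaussian process $X$ with the following properties.*

*(a) The rate $N^{-\alpha}$ is attainable, and no faster power of $N$ is.*

*(b) There are $c_*>0$ and surfaces $\beta^N\in\Theta$ such that, under $\beta^N$ and with probability tending to one,*
$$\|\hat\beta-\beta^N\|^2\ge c_*N^{-\alpha^*}$$
*holds simultaneously for all penalties (2), all $\lambda_t\ge0$ and all minimizers.*

*Proof.* See Appendix A.6.

Because (b) is simultaneous, it applies to REML, to cross-validation and to an oracle that knows the surface. The two theorems give the following sharp bounds.

| Penalty orders | Possible $\alpha$ | $\alpha^*$ | $\inf\alpha^*/\alpha$ |
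|---|---|---|---|
| $p=q=1$ | $(0,2/5)$ | $2\alpha/(2+\alpha)$ | $5/6$ |
| $p=q=2$ | $(0,4/7)$ | $\alpha(4-2\alpha)/(4-\alpha-\alpha^2)$ | $35/38$ |

### 3.2 Accuracy for a given sample

Fix the covariates, and let $R^*=\inf_{\tilde\beta}\operatorname{risk}(\tilde\beta)$, the infimum being over all estimators. Let $R$ be the infimum of
$$r+\sigma^2\sum_k\|L_k\|_{HS}^2$$
over $r\ge0$ and linear maps $L_k:\mathbb R^N\to L^2$ satisfying
$$\|f-L_kDf\|^2\le r\big(a(f)+b_k\|f\|^2\big)\quad\text{for all }f\in H^p,\ k\ge1. \tag{3}$$
The objective bounds the risk of $\tilde\beta_k=L_ky_k$, so $R^*\le R$. Only $K(r)=\#\{k:rb_k<1\}$ of the $L_k$ need to be non-zero. For fixed $r$, each solves a convex problem in the $s$-direction alone.

**Theorem 3.3.** *For any covariates without kernel overlap, any $N$ and any $\sigma$,*
$$\max\big\{\tfrac1{10},\ 1-C_qR^{1/(6q+2)}\big\}\le R^*/R\le1,$$
*where $C_q$ depends only on $q$. If $E\|X\|^2<\infty$ and $\ker\Gamma\cap\ker A=\{0\}$, then almost surely*
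$$R^*/R\to1,\qquad R\to r_\infty:=\sup\{\|f\|^2:f\in H^p\cap\ker\Gamma,\ a(f)\le1\}.$$

*Proof.* See Appendix A.3.

The constant-factor part is essentially known: Liu et al. (2025) obtain the factor $\pi^2$. The new part is the convergence of the ratio to one, a Pinsker (1980) theorem without spectral conditions on the design. Its proof uses the functional response, which replicates each poorly determined direction over many frequencies in $t$.

### 3.3 Diagnostics and countermeasures

Call a positive semi-definite $N\times N$ matrix $\Omega$ a *certificate at level $r>0$* if
$$\|f\|^2\le r\,a(f)+(Df)^\top\Omega\,Df\ \ \text{ for all }f\in H^p,\qquad \sigma^2K(r)\operatorname{tr}\Omega\le r. \tag{4}$$
It is then a certificate at all higher levels. Our diagnostic $\hat r$ is the infimum of the levels that admit a certificate. The first inequality in (4) quantifies the absence of kernel overlap. Inequalities of this form also underlie the polyhedral estimates of Juditsky and Nemirovski (2020).

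Clearly $\hat r\ge r_0:=\sup\{\|f\|^2:Df=0,\ a(f)\le1\}>0$. For $r>r_0$ define a symmetric matrix $Q_r$ on the range of $D$ by
$$y^\top Q_ry=\max\{\|f\|^2-r\,a(f):Df=y\}, \tag{5}$$
and extend it by zero. Let $\Omega_r$ be its positive part. With $r=2\hat r$, the *reweighted estimator* is
$$\check\beta_k=\begin{cases}\arg\min_f\ (y_k-Df)^\top\Omega_r(y_k-Df)+r\,a(f),&k\le K(r),\\0,&k>K(r).\end{cases}$$

**Proposition 3.4.** *For any covariates, $\hat r$ and $R$ are finite if and only if there is no kernel overlap. In that case:*

*(a) For $r>r_0$, a certificate at level $r$ exists if and only if $\Omega_r$ is one.*

*(b) $R/2\le\hat r\le4R$ and $\operatorname{risk}(\check\beta)\le4\hat r$.*

*(c) If $\hat r\le1$, then $\inf_\lambda\operatorname{risk}(\hat\beta^\lambda)\le C_{p,q}\,\chi_N\,\hat r^{\,1-1/(4p)}$.*

*Proof.* See Appendix A.4.

A large $\hat r$ therefore means that no method is reliable over $\Theta$, since $R^*\ge\hat r/40$. A small $\hat r$ gives a finite-sample guarantee for both $\check\beta$ and the suitably tuned estimator (1).

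**Theorem 3.5.** *Let $\|X\|$ have moments of all orders, and let $N^{-\alpha}$ be attainable for some $\alpha>0$. Then $\operatorname{risk}(\check\beta)\le CN^{-\alpha}$ with probability tending to one.*

*Proof.* See Appendix A.5.

The estimator $\check\beta$ uses neither $\alpha$ nor the law of $X$. If the true roughness is $\varrho>1$ rather than at most one, linearity shows that the risk bounds for $\hat\beta^\lambda$ and $\check\beta$ grow by at most the factor $\varrho$.

## 4 Case Study: Weighted Curve-wise Centering

Scheipl and Greven (2016) warn that subtracting each curve's mean creates kernel overlap. Subtracting a *weighted* mean can avoid the overlap, and it produces the worst case in Theorem 3.2. Given $d>2p+2$, put
$$c=d-2p-1>1,\qquad\gamma=p/d,\qquad\kappa_j=j^{-c},\qquad h_j=j^{-\gamma-1/2}.$$
Let $h=\sum_{j\ge1}h_je_j$, so that $\int h=1$. With independent $\xi_j\sim\mathcal N(0,\kappa_j)$, define
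$$Z=\sum_{j\ge2}\xi_je_j,\qquad X=Z-\int_0^1 Z(s)h(s)\,ds .$$
Writing $f_j=\langle f,e_j\rangle$, we have
$$\langle X,f\rangle=\sum_{j\ge2}\xi_j(f_j-h_jf_1). \tag{6}$$

The kernel of $\Gamma$ is spanned by $h\notin H^p$, so the level $f_1$ is identified only through smoothness. Recovering it requires one particular combination of high-frequency scores. A penalty weak enough to let this combination through also admits the noise in all neighbouring frequencies.

Every observed curve is orthogonal to $h$. Any estimator whose $s$-sections lie in the span of the $X_i$ thus has squared error at least $\|h\|^{-2}$ at $\beta\equiv1$. This includes principal component regression, ridge regression and partial least squares.

For instance, take $p=q=1$ and $c=2$, the eigenvalue decay of Brownian motion. The optimal rate is $N^{-1/3}$, and $\check\beta$ attains it. The best rate of (1) is $N^{-2/7}$ up to a logarithm, and principal component regression is inconsistent.

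## 5 Conclusion and Discussion

In the model studied here, penalization recovers the surface at a polynomial rate whenever any method does. It can lose a small part of the exponent, and we have determined the largest possible loss. Changing the weights of the $s$-penalty within (2) does not remove this loss. Reweighting the fit criterion and truncating in $t$ does.

Our upper bounds concern tuning based on the covariates, with penalty orders that match the assumed smoothness. They make no claim about REML, measurement error in the covariates, or small spline bases. The lower bound allows truncation in $s$ but keeps the usual penalty in $t$.

## Appendix A: Proofs

### A.1 Three lemmas

**Lemma A.1.** *Let $\mu_1\le\mu_2\le\dots$ be the eigenvalues of $M=A+\Gamma_N/\lambda$, with $\mu_1\ge1/2$. For every $J\ge1$,*
$$\operatorname{risk}(\hat\beta^\lambda)\le\frac1{\mu_1}+\frac{C_{p,q}\,\sigma^2}{N\lambda}\Big(\sum_{j\le J}\mu_j^{-\theta/(2p)}+\chi_NJ^{1-\theta}\Big).$$

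*Proof.* The bias $g=\beta_k-E\hat\beta_k$ satisfies $\langle g,(M+b_k)g\rangle=\langle g,(A+b_k)\beta_k\rangle$. Cauchy–Schwarz gives $\mu_1\|g\|^2\le a(\beta_k)+b_k\|\beta_k\|^2$, and these bounds sum to at most one.

With $S=\lambda(M+b_k)$, the variance of $\hat\beta_k$ is $\sigma^2N^{-1}\operatorname{tr}(S^{-1}\cdot S^{-1/2}\Gamma_NS^{-1/2})$. The second factor is a positive contraction of rank at most $N$. The variance is therefore at most $\sigma^2(N\lambda)^{-1}\sum_{j\le N}(\mu_j+b_k)^{-1}$. Now $\sum_k(\mu_j+b_k)^{-1}\lesssim\mu_j^{-\theta/(2p)}$. For $j>J$ use $\mu_j\gtrsim j^{2p}$, noting that $\theta=1$ if $p=q=1$ and $\theta>1$ otherwise. ∎

**Lemma A.2.** *If $\rho_N$ is attainable, there are $C_0,N_0$ with the following property. Let $N\ge N_0$ and $K\ge1$, and let $u_1,\dots,u_j\in H^p$ be $L^2$-orthogonal with*
$$K\sum_i\big(a(u_i)+b_K\|u_i\|^2\big)\le2,\qquad\max_iN\langle u_i,\Gamma u_i\rangle\le2\sigma^2+1.$$
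*Then $K\sum_i\|u_i\|^2\le C_0\rho_N$.*

*Proof.* We use Assouad's hypercube. Choose $C_1,N_0$ so that $P_\beta(\|\tilde\beta-\beta\|^2>C_1\rho_N)<1/8$ on $\Theta$ for $N\ge N_0$. Let
$$\beta=\epsilon\sum_{i\le j,\,k\le K}z_{ik}\,u_i\otimes\psi_k,\qquad\epsilon^2=\frac{\sigma^2}{16(2\sigma^2+1)},$$
with independent uniform signs $z_{ik}$. The expected roughness is at most $1/16$, so $P(\beta\notin\Theta)\le1/16$.

Flipping one sign changes the law of the data by at most $1/8$ in Kullback–Leibler divergence, hence by at most $1/4$ in total variation. So $\tilde\beta$ gets each sign wrong with probability at least $3/8$. The fraction of wrong signs, weighted by $\|u_i\|^2$, is then at least $1/8$ with probability at least $1/4$. Thus, with probability at least $3/16$, both $\beta\in\Theta$ and $\|\tilde\beta-\beta\|^2\ge\epsilon^2K\sum_i\|u_i\|^2/8$. The last quantity is consequently at most $C_1\rho_N$. ∎

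Let $\ell_1(\lambda)\le\ell_2(\lambda)\le\dots$ denote the eigenvalues of $A+\Gamma/\lambda$.

**Lemma A.3.** *Let $\|X\|$ have moments of all orders. Suppose $\lambda=\lambda_N\ge N^{-1+\eta}$ for some $\eta\in(0,1)$, and $\ell_1(\lambda)\ge1$. Then, with probability tending to one,*
$$\Gamma_N+\lambda A\succeq\tfrac12(\Gamma+\lambda A). \tag{7}$$

*Proof.* Put $S=\Gamma+\lambda A\succeq\lambda I$ and $U=S^{-1/2}X$. The spectral projection $\Pi$ of $S$ onto $[0,N]$ has rank $O(N)$. Let $U'=\Pi U\,1\{\|X\|^2\le N^{\eta/2}\}$. Then $\|U'\|^2\le N^{1-\eta/2}$ and $E\,U'\otimes U'\preceq I$.

By the matrix Bernstein inequality (Tropp, 2012), the empirical second moment of $U'$ deviates from its mean by more than $x\le1$ in operator norm with probability at most $2\operatorname{rank}(\Pi)\exp(-x^2N^{\eta/2}/4)$. Moreover,
$$E\|U-U'\|^2\le N^{-1}E\|X\|^2+N\,E\big[\|X\|^21\{\|X\|^2>N^{\eta/2}\}\big]\to0.$$
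The triangle inequality in the empirical and population $L^2$ norms now gives $\|S^{-1/2}(\Gamma_N-\Gamma)S^{-1/2}\|\to0$ in probability. ∎

### A.2 Proof of Theorem 3.1

We first turn attainability into a bound on every eigenvalue $\ell_j(\lambda)$. Let $\lambda\le1/N_0$, take any positive $\ell\ge\ell_j(\lambda)$, and put $K=\#\{k:b_k\le\ell\}\gtrsim\ell^{1/(2q)}$. Let $u_1,\dots,u_j$ be the first eigenfunctions of $A+\Gamma/\lambda$, scaled to $\|u_i\|^2=1/(jK\ell)$. Lemma A.2 applies at sample size $\lfloor jK/\lambda\rfloor$ and gives
$$1/\ell\le C_0\,\rho_{\lfloor jK/\lambda\rfloor}. \tag{8}$$
For $\rho_N=N^{-\alpha}$ this implies $\ell^{d/(2p)}\gtrsim j/\lambda$. Letting $j\to\infty$ shows that $d>0$, and so
$$\ell_j(\lambda)\gtrsim(j/\lambda)^{2p/d}\qquad(j\ge1,\ \lambda\le1/N_0). \tag{9}$$

The ordered eigenvalues $\nu_j$ of $\Gamma$ are summable, hence $o(1/j)$. The min-max principle gives $\ell_j(\lambda)\le a_{2j}+\nu_{j+1}/\lambda$. For $\lambda=\epsilon j^{-2p-1}$ and large $j$, (9) yields $j^d\gtrsim j^{2p+2}/\epsilon$ with a constant independent of $\epsilon$. As $\epsilon>0$ is arbitrary, $d>2p+2$.

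Now put $\delta=N^{-\alpha^*}$, $\lambda=\delta^{d/(2p)}$ and $J=\lceil\lambda^{-1/(d-1)}\rceil$. Since $1/\alpha^*-1=(1/\alpha-1)d/(d-1)$ and $d-\theta=2p(1/\alpha-1)$,
$$\delta\asymp J^{-2p(d-1)/d},\qquad N\delta\asymp J^{d-\theta}. \tag{10}$$
Lemma A.3 applies because $\alpha^*d/(2p)<\alpha d/(2p)<1$. On the event (7) we have $\mu_j\ge\ell_j(\lambda)/2$. Hence $1/\mu_1\lesssim\delta$ and
$$\sum_{j\le J}\mu_j^{-\theta/(2p)}\lesssim\sum_{j\le J}(\lambda/j)^{\theta/d}\lesssim J^{1-\theta}.$$
Lemma A.1 bounds the risk by a multiple of $\delta+\chi_NJ^{d-\theta}/N\asymp\chi_N\delta$.

For $\rho_N=(\log N)^{-\alpha}$ and $\lambda=N^{-1/2}$, (8) gives $\ell_1(\lambda)\gtrsim(\log N)^\alpha$. Lemmas A.3 and A.1, with $J=1$, bound the risk by a multiple of $(\log N)^{-\alpha}+\chi_NN^{-1/2}$. ∎

### A.3 Proof of Theorem 3.3

Here $0<R<\infty$ by Proposition 3.4, whose proof does not use this theorem.

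*Step 1: duality.* This step is classical; see Pilz (1986) and Liu et al. (2025). Put $G=D^*D/\sigma^2$. For a finite-rank $\Sigma=UU^*$, where $U$ has linearly independent columns in $H^p$, let
$$F(\Sigma)=\min_L\big\{\operatorname{tr}[(I-LD)\Sigma(I-LD)^*]+\sigma^2\|L\|_{HS}^2\big\}=\operatorname{tr}\,U(I+U^*GU)^{-1}U^*.$$
The function $F$ is concave and $F(0)=0$. Let $S$ be the supremum of $\sum_kF(\Sigma_k)$ over finitely supported sequences with $\sum_k\operatorname{tr}(A+b_k)\Sigma_k\le1$. By (3), $S\le R$.

Sum the expression in braces over $k$. The sum is affine in $(\Sigma_k)$, and convex and weakly lower semicontinuous in $(L_k)$. Its minimizers lie in the weakly compact ball $\sigma^2\sum_k\|L_k\|_{HS}^2\le S$. The minimax theorem of Fan (1953) thus gives one $(L_k)$ for which the sum is at most $S$ for all admissible $(\Sigma_k)$. Rank-one choices of $\Sigma_k$ show that (3) holds with $r=S-\sigma^2\sum_k\|L_k\|_{HS}^2$. Hence $S=R$.

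*Step 2: spreading over frequencies.* Take an admissible sequence with value $S'$ close to $R$. Let $n\ge2$ and $\epsilon\in(0,1]$ satisfy $b_{n^3}R\le\epsilon^2$. Replace each $\Sigma=UU^*$ by $\Sigma'=U(I+\epsilon U^*GU)^{-1}U^*$. This does not increase the roughness, and
$$F(\Sigma')=\operatorname{tr}\,U\big(I+(1+\epsilon)U^*GU\big)^{-1}U^*\ge\frac{F(\Sigma)}{1+\epsilon},\qquad\operatorname{tr}\Sigma'\le\frac{F(\Sigma)}\epsilon .$$

Divide the indices $k$ into consecutive blocks of length $m=n^2$ and average the $\Sigma'_k$ within blocks. By concavity the total of $F$ does not decrease. Among the first $n$ blocks, delete the one with the smallest $F$, and move all later blocks down by one position. Call the operator now in block $g$ by the name $\bar\Sigma_g$.

Moved blocks meet only smaller values of $b_k$. Unmoved blocks have total trace at most $R/\epsilon$. Therefore
$$m\sum_g\operatorname{tr}(A+b_{gm})\bar\Sigma_g\le1+b_{n^3}R/\epsilon\le1+\epsilon.$$
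Write $\bar\Sigma_g/(1+\epsilon)=U_gU_g^*$, rotating so that the columns $u_{gi}$ are orthogonal for the form $A+b_{gm}$. Then
$$m\sum_gF(U_gU_g^*)\ge(1-1/n)(1+\epsilon)^{-2}S'.$$

*Step 3: a prior on $\Theta$.* For $k$ in block $g$ set $\beta_k=\sum_iz_{gik}u_{gi}$. Let the vectors $(z_{gik})_k\in\mathbb R^m$ be independent with density proportional to $(1-|z|^2/m)_+^{n+1}$. Since $|z|^2\le m$, the prior is supported on $\Theta$. As $|z|^2/m$ is Beta$(m/2,n+2)$, the Fisher information of the prior is $\omega I$ with
$$\omega=\Big(1+\frac{2(n+1)}{n^2}\Big)\Big(1+\frac1n\Big)\le1+\frac9n.$$

The multivariate van Trees inequality (Gill and Levit, 1995) bounds the error matrix of any estimator of $z$ from below by the inverse of the sum of prior and data information. Thus
$$R^*\ge m\sum_g\operatorname{tr}\,U_g(\omega I+U_g^*GU_g)^{-1}U_g^*\ge\frac{n-1}{n+9}\,\frac{S'}{(1+\epsilon)^2}.$$
Let $S'\uparrow R$. For small $R$, take $1/n\asymp\epsilon\asymp R^{1/(6q+2)}$; other values of $R$ are covered by enlarging $C_q$. Applying Step 3 directly to $(\Sigma_k)$ with $n=m=1$ gives $R^*\ge R/10$.

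*Step 4: the limit.* Compactness of $H^p\subset L^2$ gives $r_\infty<\infty$. For $f\in\ker\Gamma$, the surfaces $\pm f\otimes\psi_1$ are indistinguishable, so $R^*\ge r_\infty$ almost surely.

Let $r>r'>r_\infty$. Some $\lambda>0$ has $\ell_1(\lambda)\ge1/r'$. Otherwise compactness would give a unit vector $f\in\ker\Gamma$ with $a(f)\le1/r'$. Since $\Gamma_N\to\Gamma$ in norm almost surely, eventually $A+\Gamma_N/\lambda\succeq I/r$.

Take $L_k=(\Gamma_N+\lambda A)^{-1}D^*/N$ for $k\le K(r)$ and $L_k=0$ otherwise. Then (3) holds by the bias argument of Lemma A.1, and $\|L_k\|_{HS}^2\le(r/\lambda)^2\operatorname{tr}\Gamma_N/N\to0$. So both $R$ and $R^*$ tend to $r_\infty$. If $r_\infty=0$, their ratio tends to one by Step 3. ∎

### A.4 Proof of Proposition 3.4

Under kernel overlap, (4) and the case $k=1$ of (3) cannot hold. Without overlap, $A+D^*D$ has a positive smallest eigenvalue. A multiple of the identity is then a certificate at a large level, and $R<\infty$ follows from (b).

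(a) For $r>r_0$ the form $r\,a(f)-\|f\|^2$ is coercive on $\ker D\cap H^p$. The maximizer in (5) is therefore unique and linear in $y$, so $Q_r$ is well defined. The first inequality in (4) says that $\Omega\succeq Q_r$ on the range of $D$. The matrix $\Omega_r$ satisfies it. Compressing any other solution to the positive eigenspace of $Q_r$ gives $\operatorname{tr}\Omega\ge\operatorname{tr}\Omega_r$.

(b) Let $\Omega$ be a certificate at level $r$. Put $M=rA+D^*\Omega D\succeq I$ and $L=M^{-1}D^*\Omega$. The bias argument of Lemma A.1 gives $\|f-LDf\|^2\le r\,a(f)$. Since $M^{-1/2}D^*\Omega^{1/2}$ is a contraction, $\|L\|_{HS}^2\le\operatorname{tr}\Omega$. Taking $L_k=L$ for $k\le K(r)$ and zero otherwise satisfies (3) with objective at most $2r$. This proves $R\le2\hat r$ and the bound for $\check\beta$.

Conversely, let $(r,(L_k))$ satisfy (3) with objective $u$. Some $k\le K(4u)$ has $\sigma^2K(4u)\|L_k\|_{HS}^2\le u$. For this $k$,
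$$\|f\|^2\le2u\,a(f)+\tfrac12\|f\|^2+2\|L_kDf\|^2.$$
So $4L_k^*L_k$ is a certificate at level $4u$.

(c) Let $r=2\hat r$ and $K=K(r)\asymp r^{-1/(2q)}$. Put $n=\lceil r^{-1/(4p)}\rceil$, $J=\lceil r^{-1/(2p)}\rceil$ and $\lambda=\sigma^2Kn/N$. The $j$th largest eigenvalue of $\Omega_r$ is at most $r/(\sigma^2Kj)$. On a subspace of codimension at most $j-1$, (4) therefore gives
$$\|f\|^2\le r\big(a(f)+(n/j)\langle f,\Gamma_Nf\rangle/\lambda\big).$$
Hence $\mu_j\ge\min(1,j/n)/r\ge1/2$. Since $r^{\theta/(2p)}\asymp rK$, Lemma A.1 bounds the risk by a multiple of $nr+\chi_NrJ/n$. ∎

### A.5 Proof of Theorem 3.5

Let $r=C_2N^{-\alpha}$ with $C_2>\max(1,C_0)$, and put $K=K(r)$ and $\lambda=K/N$. By (9) and Lemma A.3, (7) holds with probability tending to one. On this event,
$$r_0\le2/\ell_1(\lambda)\lesssim\lambda^{2p/d}\lesssim N^{-\alpha},$$
with constants independent of $C_2$. So $r>r_0$ if $C_2$ is large. By Proposition 3.4(b), it suffices to show that $\Omega_r$ is a certificate.

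Suppose instead that $\sigma^2K\operatorname{tr}\Omega_r>r$. Take an orthonormal system of eigenvectors of $Q_r$ spanning its positive eigenspace. Let $f_i$ be the corresponding maximizers in (5), and put $\Sigma=\sum_if_i\otimes f_i$. Then
$$D\Sigma D^*\preceq I,\qquad\operatorname{tr}\Sigma-r\operatorname{tr}A\Sigma=\operatorname{tr}\Omega_r>r/(\sigma^2K).$$
Write $r\Sigma/(K\operatorname{tr}\Sigma)=\sum_iu_i\otimes u_i$ with orthogonal $u_i$. The last display implies
$$K\sum_i\|u_i\|^2=r,\qquad K\sum_ia(u_i)\le1,\qquad|Du_i|^2\le\sigma^2.$$
Also $rb_K<1$, and (7) gives $N\langle u_i,\Gamma u_i\rangle\le2|Du_i|^2+Ka(u_i)\le2\sigma^2+1$. Lemma A.2 is a deterministic statement about all such systems. It yields $r\le C_0N^{-\alpha}$, a contradiction. ∎

### A.6 Proof of Theorem 3.2

Take the process of Section 4. Note that $\gamma<1/2$, $\gamma<p/4$ and $2p-2\gamma=2p(d-1)/d$. We repeatedly use $E\|U\|^2\|U'\|^2\le3E\|U\|^2E\|U'\|^2$ for centered Gaussian elements $U,U'$.

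**Attainability.** Put $r=N^{-\alpha}$, $m=\lceil r^{-1/(2p)}\rceil$, $n=\lceil r^{-1/(2p-2\gamma)}\rceil$ and $H=\sum_{n<j\le2n}h_j^2\asymp n^{-2\gamma}$. Define $\zeta\in\mathbb R^m$ by
$$\zeta_1=H^{-1}\sum_{n<j\le2n}h_j\xi_j/\kappa_j,\qquad\zeta_j=\xi_j/\kappa_j\quad(2\le j\le m).$$
Then $E|\zeta|^2\asymp n^{c+2\gamma}+m^{c+1}\asymp m^{c+1}$, and $K(r)m^{c+1}/N\asymp r$.

Let $Tf=E[\zeta\langle X,f\rangle]$. By (6),
$$(Tf)_1=H^{-1}\sum_{n<j\le2n}h_jf_j-f_1,\qquad(Tf)_j=f_j-h_jf_1.$$
Cauchy–Schwarz gives $f_1^2\lesssim(Tf)_1^2+r\,a(f)$. Also $\sum_{j>m}f_j^2\lesssim r\,a(f)$. As $h\in L^2$, it follows that
$$\|f\|^2\lesssim r\,a(f)+|Tf|^2.$$

Let $\mathbf Z$ be the $N\times m$ matrix of sample values of $\zeta$, and put $T_N=\mathbf Z^\top D/N$. Since $E\|T_N-T\|_{HS}^2\lesssim m^{c+1}/N\to0$, the last inequality also holds for $T_N$, with probability tending to one. The matrix $\Omega=C\mathbf Z\mathbf Z^\top/N^2$ has trace $O_P(m^{c+1}/N)$, so it is a certificate at a level $O_P(r)$. By Proposition 3.4(b), $N^{-\alpha}$ is attainable.

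**The surface for (b).** Let $\delta$ and $J$ be as in (10), so that
$$\delta\asymp J^{2\gamma-2p},\qquad N\delta\asymp J^{c+1+p/q}.$$
Put $k_*=\lceil\delta^{-1/(2q)}\rceil$ and
$$\beta^N=f\otimes\psi_{k_*},\qquad f=\tau\sum_{j\le J}h_je_j,\qquad\tau^2=c_0\delta.$$
Its roughness is $O(\tau^2(J^{2p-2\gamma}+b_{k_*}))$, so $\beta^N\in\Theta$ for small $c_0$. Let
$$V_m=\sum_{j\ge m}\kappa_jh_j^2\asymp m^{-c-2\gamma},\qquad V=V_{J+1}.$$

Fix any penalty (2), any $\lambda_t$ and any minimizer. All stochastic bounds below concern random variables that do not depend on these choices. If $w_1=\infty$, then $\hat\beta=0$ and the squared error is at least $\tau^2$. So assume $w_1<\infty$.

Put $P_{jk}=w_j+\lambda_tb_k$, $\eta_k=\sigma D^*\varepsilon_k/N$ and $\Delta_k=\hat\beta_k-\beta^N_k$. For every $v\in L^2$ of finite penalty, the normal equations read
$$\langle v,\Gamma_N\Delta_k\rangle+\sum_jP_{jk}v_j\langle\hat\beta_k,e_j\rangle=\langle v,\eta_k\rangle, \tag{11}$$
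where terms with $P_{jk}=\infty$ are omitted. At $k=k_*$ we drop the index $k$ and write $\hat f=\hat\beta_{k_*}$. Define
$$\pi_j=\frac{P_j}{\kappa_j+P_j}\quad(j\ge2),\qquad\Lambda=P_1+\sum_{j\ge2}\pi_j\kappa_jh_j^2,$$
with $\pi_j=1$ if $P_j=\infty$. The sequence $\pi_j\in[0,1]$ is non-decreasing.

**Case 1: $\Lambda\ge2V$. The level of the surface is lost.** Take $v=e_1+\sum_{j\ge2}(1-\pi_j)h_je_j$. It has finite penalty, and
$$\|v\|\le\|h\|,\qquad\langle X,v\rangle=-\sum_{j\ge2}\pi_jh_j\xi_j,\qquad\langle v,\Gamma v\rangle\le\Lambda.$$
For $j\ge2$ with finite $P_j$ we have $P_jv_j=\pi_j\kappa_jh_j$. Together with (6), this gives
$$\langle v,\Gamma\hat f\rangle+\sum_jP_jv_j\hat f_j=\Lambda\hat f_1,\qquad\langle v,\Gamma f\rangle=\tau\sum_{j>J}\pi_j\kappa_jh_j^2\le\tau V.$$
Substitution in (11) yields
$$\hat f_1\le\frac\tau2+\frac{|\langle v,\eta\rangle|}\Lambda+\frac{\|(\Gamma_N-\Gamma)v\|}\Lambda\,\|\Delta\|. \tag{12}$$

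For the middle term, let $M_m=\sum_{j\ge m}h_j\langle\eta,e_j\rangle$ for $m\ge2$. Given $\varepsilon$, this sequence has the law of $\sigma|\varepsilon|N^{-1}W(V_m)$ for a Brownian motion $W$. By Brownian scaling and $\sup_t|W(t)|/(1+t)<\infty$,
$$B:=\sup_m\frac{|M_m|}{V_m+V}=O_P\big((NV)^{-1/2}\big).$$
This is $o_P(\tau)$, because $NV\delta\asymp J^{1+p/q-2\gamma}\to\infty$. Summation by parts, with $\pi_1:=0$, gives
$$|\langle v,\eta\rangle|=\Big|\sum_{m\ge2}(\pi_m-\pi_{m-1})M_m\Big|\le B(\Lambda+V)\le\tfrac32B\Lambda.$$

For the last term, let $B'=\|(\Gamma_N-\Gamma)(\Gamma+VI)^{-1/2}\|_{HS}$. The eigenvalues of $\Gamma$ are $O(j^{-c})$, since $X$ is a bounded linear image of $Z$. Hence
$$E(B')^2\le3N^{-1}\operatorname{tr}\Gamma\,\operatorname{tr}[\Gamma(\Gamma+VI)^{-1}]\lesssim V^{-1/c}/N,$$
and
$$\frac{\|(\Gamma_N-\Gamma)v\|^2}{\Lambda^2}\le(B')^2\,\frac{\Lambda+V\|h\|^2}{\Lambda^2}\lesssim\frac{(B')^2}V=O_P\big(J^{c+1+4\gamma}/N\big).$$
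This is $o_P(1)$, because $N\asymp J^{c+1+p/q+2p-2\gamma}$ and $6\gamma<2p$.

Since $f_1=\tau$, (12) gives $\|\Delta\|\ge\tau-\hat f_1\ge\tau/2-o_P(\tau)-o_P(1)\|\Delta\|$. So $\|\Delta\|\ge\tau/4$ on an event that does not depend on the penalty and has probability tending to one.

**Case 2: $\Lambda<2V$. Too much noise is admitted.** From $\lambda_tb_{k_*}\le\Lambda$ we get $\lambda_t\lesssim V\delta\asymp J^{-c-2p}$. Choose a constant $c_1>0$ so small that $m=\lfloor c_1J\rfloor$ satisfies $V_m\ge4V$. Then $\pi_mV_m\le\Lambda$ implies $\pi_m<1/2$, and so $w_m<\kappa_m$. Consequently
$$P_{jk}\lesssim J^{-c}\qquad\text{for }j\le m,\ k\le J^{p/q}.$$

Let $\Pi$ project onto the span of the $e_j$ with $m/2<j\le m$. By (6), $\|\Pi\Gamma\|\lesssim J^{-c}$. Also $E\|\Pi(\Gamma_N-\Gamma)\|_{HS}^2\lesssim J^{1-c}/N=o(J^{-2c})$. Since $\beta_k^N=0$ for $k\ne k_*$, (11) shows that, with probability tending to one,
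$$\|\Pi\eta_k\|\lesssim J^{-c}\|\Delta_k\|\qquad\text{for all }k\le J^{p/q},\ k\ne k_*.$$

Each $\|\Pi\eta_k\|^2$ has the law of $\sigma^2|\varepsilon_1|^2N^{-2}\sum_{m/2<j\le m}\kappa_jz_j^2$, with independent standard normal $z_j$. Its mean is of order $J^{1-c}/N$, and its ratio to the mean tends to one in $L^1$. The same then holds for the average over $k$. With probability tending to one,
$$\|\hat\beta-\beta^N\|^2\gtrsim J^{2c}\,J^{p/q}\,J^{1-c}/N\asymp\delta.$$
The two cases prove (b).

**No faster power is attainable.** With $x=1/\alpha$ we have
$$1/\alpha^*=x+\frac{x-1}{2px-p/q-1}.$$
The fraction is non-decreasing in $x$ because $\theta\ge1$, so $\alpha^*$ is strictly increasing in $\alpha$. If a faster power than $N^{-\alpha}$ were attainable, Theorem 3.1 would contradict (b). ∎
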